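# Nonlinear Equilibria of Linear–Quadratic–Gaussian Mean Field Games under Erroneous Initial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar finite-horizon linear–quadratic mean field game whose initial mean field is Gaussian. Each agent observes it with an independent centered Gaussian error, and then revises its estimate by Bayes' rule from its own noisy trajectory. We ask whether every equilibrium is affine in the initial mean field. The coupling is assumed weak, so that the equilibrium map is a contraction when information is held fixed. An affine equilibrium then exists. It is the only equilibrium if the noise intensity times the square root of the initial precision exceeds an explicit constant. Without this last condition the answer is negative. On a nonempty open set of parameters, the game has exactly one affine equilibrium and also an equilibrium whose mean field is a nonlinear function of its initial value. Such sets occur with arbitrarily small dynamic coupling, noise and observation errors. The proof shows that the linearized learning feedback is diagonal in the Hermite polynomials. The topological index of an affine equilibrium is a product of signs, each computed from a three-dimensional linear differential equation.

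## 1 Introduction

In mean field games (MFGs), a large population interacts through averages that no single agent can influence [1, 2]. Linear–quadratic (LQ) models are popular because their equilibria are affine and can be computed from Riccati equations. When the mean field enters the dynamics, it is also a source of information. An agent that does not know it can learn about it from its own motion, and what it learns depends on how the others act on their own estimates.

Jin, Ren, Yao and Zhang [3] study an LQ-MFG in which agents take erroneous observations of the initial mean field to be exact. They show that the errors propagate linearly through finitely many channels. Without noise, a Gramian condition lets an agent recover the errors from its private trajectory. With noise, they take the revision signal as given and close the hierarchy of beliefs by a subjective assumption. Deriving that signal from an estimator is left open.

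We let every agent use the Bayesian estimator at all times, knowing that the others do so too. Three questions arise. Does an affine equilibrium still exist? When is it the only equilibrium? Can learning alone destroy the linear structure?

Among related works, [4] uses maximum likelihood revisions, with each agent treating its estimate as correct and shared. Bertucci [5] studies a belief about the initial distribution that is common to all agents. Shmaya and Ziliotto [6] prove existence and, under monotonicity, uniqueness for private signals that are exogenous. Learning from endogenous signals in Gaussian models is usually analyzed within the linear class, both for large populations [7, 8, 9] and for finitely many players [10, 11]. A linear equilibrium may be optimal against all deviations, as verified in [11], but this does not exclude other equilibria.

Known nonlinear solutions have different causes. In Witsenhausen's problem [12], one controller deliberately signals to another, which is impossible for an agent in a continuum. Başar's example [13] is a noiseless game with finitely many players. The closest result known to us is that of Pálvölgyi and Venter [14], who construct discontinuous equilibria in static markets where traders condition on the exact current price. In our game, all endogenous information is private, noisy and about the past.

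Our results, all for the scalar weakly coupled game, are as follows. Here $D$ is the noise intensity and $\tau$ is the precision of an agent's initial information.

- An affine equilibrium exists. It is unique among affine equilibria if $D(1+\tau)$ is large, and among all equilibria if $D\sqrt{1+\tau}$ is large (Proposition 3.1 and Theorem 3.3).
- To an affine equilibrium we attach numbers $\Delta_0,\Delta_1,\dots$, one for each Hermite degree. If none vanishes, the equilibrium is isolated. If in addition an odd number of them are negative, another equilibrium exists (Theorem 4.5).
- On a nonempty open set of parameters there is exactly one affine equilibrium and at least one nonlinear equilibrium (Theorem 5.1). This happens for arbitrarily large $\tau$ with $D\sqrt\tau$ bounded away from zero, so the scale in Theorem 3.3 cannot be improved.

Section 2 states the model. Section 3 treats affine equilibria and uniqueness, Section 4 develops the index, and Section 5 constructs the nonlinear equilibria. Four technical proofs are given in the Supplementary Material.

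## 2 Problem formulation and correct-information benchmark

### 2.1 Model and information structure

We use the scalar limiting model of [3] with zero targets. Fix $T>0$ and constants
$$A,B,C,F,\Gamma,\bar\Gamma\in\mathbb R,\qquad D,R>0,\qquad Q_I,Q,\bar Q_I,\bar Q\ge0 .$$
The initial mean field $\theta:=z_0$ has the standard Gaussian law $\gamma$. A generic agent starts at $x_0=\theta+\xi$ and receives the observation $z_0^i=\theta+E$. The variables $\xi,E$ are centered nondegenerate Gaussians, $W$ is a Brownian motion, and $\theta,\xi,E,W$ are independent. Set
$$\tau:=1/\operatorname{Var}\xi+1/\operatorname{Var}E .$$
The precision-weighted average $S$ of $x_0$ and $z_0^i$ has conditional law $\mathcal N(\theta,1/\tau)$. The difference $x_0-z_0^i$ is independent of $(\theta,S,W)$, so it plays no role in estimating $\theta$.

Let the mean-field state $z$ and control $\bar u$ be square-integrable functions of $(t,\theta)$, with $z_T\in L^2(\gamma)$. The agent's state and cost are
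$$dx_t=(Ax_t+Bu_t+H_t)\,dt+D\,dW_t,\qquad H_t:=Cz_t+F\bar u_t, \tag{1}$$
$$J(u)=\tfrac12\mathbb E\Big[\int_0^T\!\big(Q_Ix_t^2+Q(x_t-\Gamma z_t)^2+Ru_t^2\big)dt+\bar Q_Ix_T^2+\bar Q(x_T-\bar\Gamma z_T)^2\Big].$$
From its own state and control, the agent computes
$$Y_t:=\frac1D\Big(x_t-x_0-\int_0^t(Ax_s+Bu_s)\,ds\Big)=\frac1D\int_0^tH_s\,ds+W_t ,$$
which does not depend on $u$. Its information is $\mathcal F_t:=\sigma(x_0,z_0^i,Y_s:s\le t)$. Every square-integrable progressively measurable control is admissible.

The pair $(z,\bar u)$ is an *equilibrium* if the optimal control and its state satisfy
$$z_t=\mathbb E[x_t\mid\theta],\qquad \bar u_t=\mathbb E[u_t\mid\theta].$$
It is *affine* if $z$ and $\bar u$ are affine in $\theta$. No aggregate randomness other than $\theta$ is allowed.

We write $|v|_t$ for the norm of $L^2(0,t)$, $\|f\|_p$ for the norm of $L^p(\gamma)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\gamma)$. The norm of $\mathcal X:=L^2(\gamma;L^2(0,T))$ is $\|\cdot\|$. Constants denoted by $c$ may change from line to line.

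### 2.2 Reduction to the average feedback offset

Let $K_B:=B/R$, and let $P$ solve
$$-\dot P=2AP+Q_I+Q-BK_BP^2,\qquad P_T=\bar Q_I+\bar Q .$$
For $w\in\mathcal X$, define $z,\bar u,g$, for each value of $\theta$, by
$$\bar u=-K_B(Pz+w),\qquad \dot z=Az+B\bar u+H,\qquad z_0=\theta, \tag{2}$$
$$-\dot g=(A-BK_BP)g+PH-Q\Gamma z,\qquad g_T=-\bar Q\bar\Gamma z_T . \tag{3}$$
By linearity,
$$H=H^0\theta+\mathsf Hw,\qquad g=g^0\theta+\mathsf Gw,$$
where $H^0,g^0$ are smooth functions of time and $\mathsf H,\mathsf G$ act on the time variable. The operator $\mathsf H$ is a multiplication plus a Volterra operator, so $|\mathsf Hv|_t\le\|\mathsf H\|\,|v|_t$. The operator $\mathsf G$ has a bounded kernel $\mathsf g(t,s)$ and is bounded from $L^2(0,T)$ to the Sobolev space $W^{1,2}(0,T)$.

Let $\mathbb E^w$ denote expectation when $H$ is generated by $w$, and $\mathbb E^w_\theta$ the conditional expectation given $\theta$. For a function $f$ of $\theta$, set
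$$\hat f^w_t:=\mathbb E^w[f(\theta)\mid\mathcal F_t],\qquad (\mathcal K_t^wf)(\theta):=\mathbb E_\theta^w\hat f_t^w .$$
Thus $\mathcal K_t^wf$ is the population-average estimate of $f$. The operator $\mathcal K_t^w$ has norm at most one on every $L^p(\gamma)$. Define
$$\Psi(w)_t:=\mathcal K_t^w\big(g_t^0\theta+(\mathsf Gw)_t\big). \tag{4}$$

**Proposition 2.1.** *Equation (2) gives a bijection between the fixed points of $\Psi$ in $\mathcal X$ and the equilibria. An equilibrium is affine if and only if $w$ is affine in $\theta$.*

**Proof.** Given $(z,\bar u)$, define $g$ by (3). Itô's formula for $\frac12Px^2+gx$ gives
$$J(u)=\tfrac R2\,\mathbb E\int_0^T\big(u_t+K_B(P_tx_t+g_t)\big)^2dt+\text{const},$$
where the constant does not depend on $u$. Since $x$ and $u$ are adapted, the unique optimal control is
$$u_t=-K_B\big(P_tx_t+\mathbb E[g_t\mid\mathcal F_t]\big).$$
At an equilibrium, conditioning this formula and (1) on $\theta$ gives (2) with $w_t=\mathbb E[\mathbb E[g_t\mid\mathcal F_t]\mid\theta]$. Hence $w=\Psi(w)$. Conversely, if $w=\Psi(w)$, then $\mathbb E[x_t\mid\theta]-z_t$ solves a homogeneous linear equation with zero initial value, and both consistency conditions follow. Finally, if $(z,\bar u)$ is affine, all variables are jointly Gaussian and $w$ is affine. The converse follows from (2). ∎

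### 2.3 Weak coupling and the benchmark

The following condition is assumed in Sections 3 and 4 and verified in Section 5.

**Assumption 2.2 (weak coupling).** $\kappa:=\|\mathsf g\|_{L^2([0,T]^2)}<1$.

If the operators $\mathcal K_t^w$ in (4) are held fixed, $\Psi$ is a contraction with constant $\kappa$. Correct information corresponds to $\mathcal K_t=I$. The correct-information game therefore has a unique equilibrium, namely $w=((I-\mathsf G)^{-1}g^0)\,\theta$. Any multiplicity must come from the dependence of $\mathcal K_t^w$ on $w$.

Given $\theta$, the observation $(\sqrt\tau S,Y_{[0,t]})$ has a standard Gaussian law shifted by
$$e_t(\theta):=\big(\sqrt\tau\,\theta,\;H(\theta)/D\big)\in\mathbb R\times L^2(0,t).$$
By the Cameron–Martin formula, the densities $p_e$ of such shifts satisfy
$$\int p_e\log\frac{p_e}{p_{e'}}=\frac{|e-e'|^2}2,\qquad \int(\sqrt{p_e}-\sqrt{p_{e'}})^2\le\frac{|e-e'|^2}4,\qquad \int\frac{p_e^2}{p_{e'}}=\exp\big(|e-e'|^2\big). \tag{5}$$
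These laws are equivalent, so we may regard each $\hat f_t^w$ as a function on one common observation space.

**Lemma 2.3.** *If $|f|\le1$, then $\mathbb E^w|\hat f_t^w-\hat f_t^{w'}|\le c\|w-w'\|$. The map $\Psi:\mathcal X\to\mathcal X$ is continuous, jointly in $w$ and $D$.*

The proof is in Section S1.

## 3 Affine equilibria and global uniqueness

### 3.1 The affine class

Let $w=v\theta+v^0$ with $v,v^0\in L^2(0,T)$, and put
$$h:=\frac{H^0+\mathsf Hv}D,\qquad G:=g^0+\mathsf Gv,\qquad \Lambda_t:=1+\tau+|h|_t^2,\qquad \rho_t:=1-\frac1{\Lambda_t}.$$
The posterior of $\theta$ is Gaussian with precision $\Lambda_t$, and $\mathcal K_t^w\theta=\rho_t\theta$. A fixed point satisfies $v^0=\mathsf Gv^0$, so $v^0=0$. The remaining equation is
$$v=\rho\,G. \tag{6}$$
Every solution satisfies $|v|_T\le|G|_T\le M:=|g^0|_T/(1-\kappa)$.

**Proposition 3.1.** *Under Assumption 2.2, an affine equilibrium exists. It is the only affine equilibrium, and depends continuously on the parameters, if*
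$$D^2(1+\tau)^2>\frac{2M\|\mathsf H\|\,(|H^0|_T+M\|\mathsf H\|)}{1-\kappa}. \tag{7}$$

**Proof.** The map $v\mapsto\rho G$ sends the ball $|v|_T\le M$ continuously into itself. Its range is precompact, because $G$ is bounded in $W^{1,2}$ and $\rho$ is monotone with values in $[0,1]$. Schauder's theorem gives a solution. For two points of the ball,
$$|\rho_t-\rho_t'|\le\frac{|\Lambda_t-\Lambda_t'|}{(1+\tau)^2}\le\frac{2\|\mathsf H\|(|H^0|_T+M\|\mathsf H\|)}{D^2(1+\tau)^2}\,|v-v'|_T .$$
Thus (7) makes the map a contraction. ∎

### 3.2 Comparison with an arbitrary mean field

Fix an affine equilibrium $w^*=v\theta$. Its posterior mean is
$$\hat\theta_t:=\Lambda_t^{-1}\Big(\tau S+\int_0^th_s\,dY_s\Big).$$
For $\delta\in\mathcal X$, set $w:=w^*+\delta$ and
$$\mathcal N(\delta):=\Psi(w)-w^*,\qquad \mu_t:=\frac1{D\Lambda_t}\int_0^th_s(\mathsf H\delta)_s\,ds .$$
Equilibria correspond to fixed points of $\mathcal N$. The next estimate does not require $\delta$ to be small.

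**Lemma 3.2.** *Let $r_t:=\mathbb E^w[\,G_t(\theta-\hat\theta_t)+(\mathsf G\delta)_t\mid\mathcal F_t]$. Then*
$$\mathcal N(\delta)_t=G_t\mu_t+\mathbb E_\theta^wr_t,\qquad (\mathbb E^wr_t^2)^{1/2}\le\|(\mathsf G\delta)_t\|_2+\frac{|G_t|\,\|\mathsf H\delta\|}{D\sqrt{\Lambda_t}} . \tag{8}$$

**Proof.** The identity follows from $\mathbb E_\theta^w\hat\theta_t=\rho_t\theta+\mu_t$ and (6).

For a given observation, let $\pi$ be the posterior under $w$, and let $\pi^*$ be the posterior under $w^*$. The latter is Gaussian with mean $\hat\theta_t$ and variance $1/\Lambda_t$. The Donsker–Varadhan inequality for linear functions gives
$$\frac{\Lambda_t}2\Big(\int\theta\,d\pi-\hat\theta_t\Big)^2\le\operatorname{KL}(\pi\,|\,\pi^*).$$
By the chain rule for relative entropy, the $\mathbb E^w$-expectation of the right side is at most the relative entropy of the joint laws of $\theta$ and the observation. By (5), this is at most $\|\mathsf H\delta\|^2/(2D^2)$. The term $(\mathsf G\delta)_t$ is bounded by conditional Jensen. ∎

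**Theorem 3.3.** *Under Assumption 2.2, suppose that*
$$D\sqrt{1+\tau}>\frac{3M\|\mathsf H\|}{2(1-\kappa)}. \tag{9}$$
*Then the game has exactly one equilibrium, and it is affine.*

**Proof.** Since $\Lambda_t\ge2|h|_t\sqrt{1+\tau}$, we have $\|\mu_t\|_2\le\|\mathsf H\delta\|/(2D\sqrt{1+\tau})$. Lemma 3.2 then gives
$$\|\mathcal N(\delta)\|\le\Big(\kappa+\frac{3M\|\mathsf H\|}{2D\sqrt{1+\tau}}\Big)\|\delta\| .$$
Under (9), the only fixed point is $\delta=0$. ∎

For large $\tau$, condition (7) is much weaker than (9). The nonlinear equilibria will be found between the two.

## 4 Propagation of nonlinear perturbations

### 4.1 Hermite decomposition

Let $He_k$ be the monic Hermite polynomials for $\gamma$, and set
$$b_k(\rho):=1-\rho^k+k(1-\rho)\rho^{k-1}.$$
Define operators on $L^2(0,T)$ by
$$(\mathcal V\omega)_t:=\frac{G_t}{D\Lambda_t}\int_0^th_s(\mathsf H\omega)_s\,ds,\qquad \mathcal L_k:=\rho^k\,\mathsf G+b_k(\rho)\,\mathcal V .$$
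Let $\mathcal V$ act on $\mathcal X$ for each $\theta$ separately, and define $\mathcal L$ on $\mathcal X$ by $\mathcal L(\omega He_k):=(\mathcal L_k\omega)He_k$.

The operator $\mathcal V$ is a Volterra operator with bounded kernel. Each $\mathcal L_k-\mathcal V$ is compact, and its norm tends to zero as $k\to\infty$ because $\rho_t\le\rho_T<1$. Hence $\mathcal C:=\mathcal L-\mathcal V$ is compact on $\mathcal X$.

**Lemma 4.1.** *For $\|\delta\|\le1$,*
$$\sup_t\|\mathcal N(\delta)_t-(\mathcal L\delta)_t\|_1\le c\|\delta\|^{3/2}.$$

The proof is in Section S2. The first term of $\mathcal L_k$ is the response to a perturbation of degree $k$ when information is held fixed. The second is the change in the average estimate of $\theta$ caused by the distorted signal.

For each $k\ge0$, solve the linear initial value problem
$$\begin{aligned}
&\omega=\rho^k\phi+b_k(\rho)\,Gm/\Lambda,\qquad \nu=-K_B(P\zeta+\omega),\qquad \eta=C\zeta+F\nu,\\
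&\dot\zeta=A\zeta+B\nu+\eta,\qquad \dot m=h\eta/D,\\
&-\dot\phi=(A-BK_BP)\phi+P\eta-Q\Gamma\zeta,\qquad (\zeta_0,m_0,\phi_0)=(0,0,1),
\end{aligned} \tag{10}$$
and set
$$\Delta_k:=\phi_T+\bar Q\bar\Gamma\zeta_T .$$
Let $\Phi_t:=\exp(-\int_0^t(A-BK_BP_s)\,ds)$. Then $\Delta_k\to\Phi_T>0$ as $k\to\infty$, locally uniformly in $v$ and the parameters. In particular, only finitely many $\Delta_k$ are negative.

We use the Leray–Schauder degree [15]. Let $\mathcal T$ be compact and linear, with $I-\mathcal T$ invertible. Then $\operatorname{ind}(I-\mathcal T)=(-1)^n$, where $n$ is the total algebraic multiplicity of the real eigenvalues of $\mathcal T$ greater than one. This index is multiplicative and locally constant in the operator norm. It is unchanged by restriction to a closed subspace containing the range of $\mathcal T$. It equals the local degree at a fixed point of any compact map whose derivative there is $\mathcal T$.

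**Lemma 4.2.** *The operator $I-\mathcal L_k$ is invertible if and only if $\Delta_k\ne0$, and then its index is $\operatorname{sign}\Delta_k$. If $\Delta_k=0$, its kernel is spanned by the function $\omega$ in (10).*

**Proof.** Solving (3) forward in time gives $\mathsf Gf=(\mathsf Gf)_0\,\Phi+\mathsf G'f$, where $\mathsf G'$ is a Volterra operator. Put $\mathsf V_k:=\rho^k\mathsf G'+b_k(\rho)\mathcal V$. The function $\omega$ in (10) equals $(I-\mathsf V_k)^{-1}(\rho^k\Phi)$, so
$$(I-\mathcal L_k)f=(I-\mathsf V_k)\big(f-(\mathsf Gf)_0\,\omega\big).$$
The first factor has index one. The second is a rank-one perturbation of the identity with determinant $1-(\mathsf G\omega)_0$. Moreover $\phi-\mathsf G\omega=(1-(\mathsf G\omega)_0)\Phi$. Evaluating at $T$ gives $\Delta_k=(1-(\mathsf G\omega)_0)\Phi_T$. ∎

### 4.2 The index of an affine equilibrium

Degree theory cannot be applied to $\mathcal N$ directly. The part $\mathcal V$ does not smooth in $\theta$, and Lemma 4.1 controls the remainder only in $L^1$. We therefore approximate.

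Divide $[-j,j)$ into dyadic cells of length $2^{-j}$. Let $\Pi_j$ replace a function of $\theta$ by its $\gamma$-average on each cell, and by zero outside $[-j,j)$. Set $\mathcal X_j:=\Pi_j\mathcal X$ and $\Pi_\infty:=I$.

**Lemma 4.3.**

1. *For $j<\infty$, the map $\Pi_j\mathcal N$ is continuous and sends bounded subsets of $\mathcal X$ to precompact sets.*
2. *For each $p\in[2,\infty)$, all solutions of $\delta=s\,\Pi_j\mathcal N(\delta)$ with $s\in[0,1]$ and $j\le\infty$ satisfy $\sup_t\|\delta_t\|_p\le c_p$.*
3. *If $\delta_j=\Pi_j\mathcal N(\delta_j)$ along a sequence of integers $j\to\infty$, then a subsequence converges in $\mathcal X$ to a fixed point of $\mathcal N$.*

**Lemma 4.4.** *Suppose that $\delta_n=\Pi_{j_n}\mathcal N(\delta_n)$, where $j_n\to\infty$ and $j_n=\infty$ is allowed. If $0<\|\delta_n\|\to0$, then a subsequence of $\delta_n/\|\delta_n\|$ converges in $\mathcal X$ to an element of $\ker(I-\mathcal L)$.*

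These lemmas are proved in Sections S3 and S4. The constants in the proofs are locally uniform in $(D,v)$, and $\mathcal V,\mathcal C$ depend continuously on $(D,v)$ in norm. The lemmas therefore also hold when $(D,v)$ varies along a convergent sequence.

**Theorem 4.5.** *Let Assumption 2.2 hold, and let $w^*$ be an affine equilibrium.*

1. *If $\Delta_k\neq0$ for all $k$, then $w^*$ is isolated in $\mathcal X$ among all equilibria.*
2. *If, in addition, $\prod_k\operatorname{sign}\Delta_k=-1$, then the game has another equilibrium.*
3. *Let $v^D\theta$ be affine equilibria depending continuously on $D\in[D_-,D_+]$. Suppose that one $\Delta_k$ vanishes at exactly one point $D_0\in(D_-,D_+)$ and changes sign there, and that the others never vanish. Then for every small $a>0$ there is a noise level $D(a)$ with an equilibrium*
$$w=v^{D(a)}\theta\pm a\,\frac{\omega He_k}{\|\omega He_k\|}+o(a)\quad\text{in }\mathcal X .$$
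*Here $D(a)\to D_0$ as $a\to0$, and $\omega$ is given by (10) at $D_0$.*

**Proof.** Suppose that no $\Delta_k$ vanishes. By Lemma 4.2, $\ker(I-\mathcal L)=0$. By Lemma 4.4, there are $a_0>0$ and $j_0$ such that
$$\delta=\Pi_j\mathcal N(\delta),\quad j_0\le j\le\infty,\quad \|\delta\|\le a_0\quad\Longrightarrow\quad\delta=0. \tag{11}$$
The case $j=\infty$ is part 1.

For finite $j$, $\Pi_j$ is bounded from $L^1(\gamma)$ to $L^2(\gamma)$. By Lemma 4.1, $\Pi_j\mathcal N$ is therefore Fréchet differentiable at zero, with derivative $\Pi_j\mathcal L$. Put $\mathcal T:=(I-\mathcal V)^{-1}\mathcal C$. Since $\mathcal V$ commutes with $\Pi_j$,
$$I-\Pi_j\mathcal L=(I-\mathcal V)(I-\Pi_j\mathcal T)\quad\text{on }\mathcal X_j .$$
On $\mathcal X_j$, the operator $\mathcal V$ is compact and $I-\mathcal V$ has index one. As $\mathcal T$ is compact, $\Pi_j\mathcal T\to\mathcal T$ in norm. Also, $\mathcal T$ is block diagonal in the Hermite basis, with block norms tending to zero. For large $j$, the local degree of $I-\Pi_j\mathcal N$ at zero is thus
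$$\operatorname{ind}(I-\mathcal T)=\prod_k\operatorname{ind}(I-\mathcal L_k)=\prod_k\operatorname{sign}\Delta_k . \tag{12}$$

By parts 1 and 2 of Lemma 4.3, the degree on a large ball of $\mathcal X_j$ is one. If (12) equals $-1$, there is a nonzero solution $\delta_j=\Pi_j\mathcal N(\delta_j)$. By (11), $\|\delta_j\|>a_0$. Part 3 of Lemma 4.3 gives a fixed point of $\mathcal N$ with norm at least $a_0$. This proves part 2.

For part 3, apply (11) and (12) at $D_-$ and $D_+$. For small $a$ and large $j$, the degrees on the ball of radius $a$ have opposite signs at these two values. By homotopy invariance, some intermediate noise level has a solution on the boundary of that ball. Letting $j\to\infty$ along a subsequence gives $D(a)$ and a fixed point of norm exactly $a$.

By Lemma 4.4, $I-\mathcal L$ has a nontrivial kernel at every limit point of $D(a)$ as $a\to0$. Hence $D(a)\to D_0$. The same lemma and Lemma 4.2 give the expansion. ∎

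## 5 Nonlinear equilibria

Fix $T,q>0$ and consider the game
$$dx_t=\big(u_t+F^2(z_t-x_t)+F\bar u_t\big)dt+D\,dW_t,\qquad J(u)=\tfrac12\mathbb E\Big[\int_0^Tu_t^2dt+q(x_T-z_T)^2\Big]. \tag{13}$$
This is the case $B=R=\Gamma=\bar\Gamma=1$, $C=-A=F^2$, $Q_I=Q=\bar Q_I=0$ and $\bar Q=q$. Agents want to finish near the population mean. Under correct information, $z_t=z_0$ and $\bar u_t=0$ is an equilibrium.

**Theorem 5.1.** *Fix $T,q>0$ and a sufficiently small $F>0$. Then (13) satisfies Assumption 2.2. For every sufficiently large integer $k$ there are $\tau_k,D_k>0$ such that the following statements hold when $\tau=\tau_k$.*

1. *For every $D$ near $D_k$, the game has exactly one affine equilibrium.*
2. *For every $D<D_k$ sufficiently close to $D_k$, it also has an equilibrium whose mean field $z$ is not affine in $z_0$. At each such $D$, both conclusions persist under all sufficiently small admissible changes of the coefficients, weights and variances.*
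3. *There is a nonzero function $\zeta$ such that, for every small $a>0$, some noise level $D(a)$ admits an equilibrium with*
$$z=Z^{D(a)}z_0\pm a\,\zeta\,He_k(z_0)+o(a)\quad\text{in }\mathcal X .$$
*Here $Z^Dz_0$ is the affine mean field, and $D(a)\to D_k$ as $a\to0$.*

*As $k\to\infty$, both $k/\tau_k$ and $D_k\sqrt{\tau_k}$ converge to positive finite limits.*

**Proof.** We arrange that exactly one $\Delta_k$ is negative.

*Step 1: weak coupling.* At $F=0$ we have $P_t=q/(1+q(T-t))$ and $\dot P=P^2$. Equations (2) and (3) give
$$qz_T=P_0\theta-\int_0^TP_sw_s\,ds,\qquad g_t=-P_tz_T .$$
Hence $\mathsf g(t,s)=P_tP_s/q$ and $\kappa=qT/(1+qT)<1$. By continuity, $\kappa<1$ for small $F$.

*Step 2: scaling.* For $F>0$, introduce $\varepsilon$, $\alpha$ and $y$ by
$$\tau=\frac1\varepsilon,\qquad D^2=\frac{\varepsilon F^3}\alpha,\qquad k=\frac y\varepsilon,$$
with $\alpha$ in a compact subset of $(0,\infty)$. For fixed $F$ and small $\varepsilon$, condition (7) holds, so the affine equilibrium is unique. With $\lambda:=\varepsilon\Lambda$, equation (6) becomes
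$$v=\Big(1-\frac\varepsilon\lambda\Big)(g^0+\mathsf Gv),\qquad \lambda_t=1+\varepsilon+\frac\alpha{F^3}\,|H^0+\mathsf Hv|_t^2 .$$
At $\varepsilon=0$ this is the correct-information equation. Its solution is
$$v=G=-P,\qquad H^0+\mathsf Hv=F^2,\qquad \lambda_t=1+\alpha Ft .$$
Since $I-\mathsf G$ is invertible on $C[0,T]$, the solution $v$ is smooth in $(\varepsilon,\alpha)$ near $\varepsilon=0$.

Allow real $k\ge0$ in (10), and write $\Delta(y,\alpha;F,\varepsilon)$ for $\Delta_k$. The degree enters only through
$$\rho^k=\exp\Big(\frac y\varepsilon\log\Big(1-\frac\varepsilon\lambda\Big)\Big),\qquad k(1-\rho)=\frac y\lambda .$$
Both expressions are smooth at $\varepsilon=0$. As $\varepsilon\to0$, uniformly in $y\ge0$,
$$\rho^k\to e^{-y/\lambda},\qquad b_k(\rho)\to b(y/\lambda),\qquad\text{where } b(y):=1+(y-1)e^{-y}.$$
With $\tilde m:=\varepsilon m$, we have $m/\Lambda=\tilde m/\lambda$ and $\dot{\tilde m}=\alpha F^{-3}(H^0+\mathsf Hv)\eta$. At $\varepsilon=0$, system (10) is therefore
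$$\begin{aligned}
&\nu=-P\zeta-e^{-y/\lambda}\phi+P\,b(y/\lambda)\,\tilde m/\lambda,\\
&\dot\zeta=(1+F)\nu,\qquad \dot{\tilde m}=\alpha(F\zeta+\nu),\qquad \dot\phi=(F^2+P)\phi-FP(F\zeta+\nu).
\end{aligned}$$
This system is smooth at $F=0$, and its coefficients converge uniformly in $y$ as $F\to0$.

At $F=0$ we get $\tilde m=\alpha\zeta$, $\phi=P/P_0$ and
$$\dot\zeta=P\big((\alpha b(y)-1)\zeta-e^{-y}/P_0\big).$$
Put $L:=\int_0^TP_t\,dt=\log(1+qT)$. Integration gives
$$\Delta(y,\alpha;0,0)=(1+qT)\big(1-\mathcal R(y,\alpha)\big),\qquad \mathcal R(y,\alpha):=e^{-y}\int_0^Le^{(\alpha b(y)-1)s}\,ds. \tag{14}$$

*Step 3: the first zero.* We have $\mathcal R(0,\alpha)=1-e^{-L}$, $\mathcal R(\infty,\alpha)=0$ and $\max_y\mathcal R(y,0)<1$. For $y>0$ we have $b(y)>0$, so $\partial_\alpha\mathcal R>0$ and $\mathcal R\to\infty$ as $\alpha\to\infty$. There is thus $\alpha_0>0$ with $\max_y\mathcal R(y,\alpha_0)=1$. The maximum is attained at some $y_0\in(0,\infty)$.

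We show that this maximizer is unique and nondegenerate. Write
$$-\log\mathcal R=y+\log\psi(\alpha b(y)-1),\qquad \psi(s):=\frac s{e^{Ls}-1}=\frac s2\coth\frac{Ls}2-\frac s2 .$$
The function $\psi$ is positive and decreasing. It is convex, because $(u\coth u)''=2(u\coth u-1)/\sinh^2u\ge0$.

At a critical point in $y$ we have $\alpha b'\psi'/\psi=-1$. Since $b'(y)=(2-y)e^{-y}$, this forces $y<2$, and
$$\partial_y^2(-\log\mathcal R)=(\alpha b')^2\frac{\psi''}\psi-1-\frac{b''}{b'}\ge\frac1{2-y}>0 .$$
Every critical point of $\mathcal R$ is therefore a nondegenerate maximum, so there is only one. We have proved the following property of (14).

> **(P)** The function $\Delta(\cdot,\alpha_0)$ vanishes at one point $y_0\in(0,\infty)$ and is positive elsewhere on $[0,\infty]$. At $(y_0,\alpha_0)$, we have $\partial_y^2\Delta>0$ and $\partial_\alpha\Delta<0$.

*Step 4: isolating one degree.* Under (P), the Jacobian of $(\Delta,\partial_y\Delta)$ with respect to $(y,\alpha)$ is invertible at $(y_0,\alpha_0)$. By the implicit function theorem, this double zero persists under smooth perturbations. Strict convexity gives positivity near the perturbed zero, and uniform convergence in $y$ gives positivity elsewhere.

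Apply this argument first to $F$, with $\varepsilon=0$. Then fix a small $F>0$ and apply it to $\varepsilon$. For all small $\varepsilon\ge0$, property (P) holds at a point $(y(\varepsilon),\alpha(\varepsilon))$ that depends continuously on $\varepsilon$.

The ratio $y(\varepsilon)/\varepsilon$ is continuous and tends to infinity as $\varepsilon\to0$. Every large integer $k$ therefore equals $y(\varepsilon_k)/\varepsilon_k$ for some $\varepsilon_k$, with $\varepsilon_k\to0$. Set
$$\tau_k:=1/\varepsilon_k,\qquad D_k^2:=\varepsilon_kF^3/\alpha(\varepsilon_k).$$
Then $k/\tau_k\to y(0)$ and $D_k^2\tau_k\to F^3/\alpha(0)$.

At $(\tau_k,D_k)$ we have $\Delta_k=0$, $\partial_D\Delta_k>0$, and $\Delta_j>0$ for all integers $j\ne k$. The last inequalities persist for $D$ near $D_k$, since $\Delta_j\to\Phi_T$ locally uniformly.

*Step 5: conclusion.* Part 1 was shown in Step 2. For $D$ slightly below $D_k$, the only negative number is $\Delta_k$, and none vanishes. Part 2 of Theorem 4.5 gives a second equilibrium, which cannot be affine. Since $B(B+F)\ne0$, equation (2) recovers $w$ linearly from $z$ and $\dot z$. Hence $z$ itself is not affine.

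Assumption 2.2, condition (7) and $B(B+F)\neq0$ are open conditions. Under them, the $\Delta_j$ are continuous in the parameters, uniformly in $j$. This proves the persistence in part 2.

Part 3 follows from part 3 of Theorem 4.5 and (2). ∎

**Remark 5.2.** The mechanism is visible in $\mathcal L_k$. When initial observations are accurate, $b_1(\rho)=2(1-\rho)$ is small, so agents almost fully correct for a change of slope in the signal. For $k$ of order $\tau$, both $\rho^k$ and $b_k(\rho)$ are of order one. Agents then mistake part of a ripple in the signal for news about $\theta$. Their reaction returns to the signal through $F\bar u$ and amplifies the ripple. When $\Delta_k<0$, the operator $\mathcal L_k$ has a real eigenvalue greater than one, although the iteration (6) is a contraction. A computation restricted to affine mean fields cannot detect this.

## 6 Conclusion

For scalar weakly coupled games, Bayesian revision from private trajectories is always compatible with an affine equilibrium. That equilibrium is the only one when $D\sqrt{1+\tau}$ is large. In general, however, linear dynamics, quadratic costs and Gaussian data do not force the mean field to be affine. Nonlinear equilibria exist on an open set of games in which the correct-information equilibrium and the affine equilibrium are both unique. They require neither signalling motives nor extrinsic randomness.

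We have not determined the number of nonlinear equilibria, their costs, or their relation to finite-population equilibria. It is also open whether they exist whenever some $\Delta_k$ with $k\ge2$ is negative, without the parity condition of Theorem 4.5.

## Supplementary Material

### S1 Proof of Lemma 2.3

Fix $t$. Let $p,p'$ be the joint densities of $\theta$ and the observation under $(w,D)$ and $(w',D')$. By (5) and Pinsker's inequality,
$$\|p-p'\|_{L^1}\le\|H/D-H'/D'\| .$$
Let $\bar p:=\int p\,d\gamma$, and let $\hat f,\hat f'$ be the two posterior means of a function with $|f|\le1$. Then
$$\bar p\,(\hat f-\hat f')=\int(f-\hat f')(p-p')\,d\gamma .$$
Hence $\mathbb E^w|\hat f-\hat f'|\le2\|p-p'\|_{L^1}$, which is the first claim. It follows that
$$\|\mathcal K_t^wf-\mathcal K_t^{w'}f\|_1\le3\|p-p'\|_{L^1}.$$
Thus $\mathcal K_t^wf$ is continuous in $(w,D)$, with values in $L^2(\gamma)$, for bounded $f$. The operators have norm at most one, so this extends to all $f\in L^2(\gamma)$. Continuity of $\Psi$ follows by dominated convergence in $t$. ∎

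### S2 Proof of Lemma 4.1

Fix $t$ and omit it from the notation. Put $a:=\|\delta\|$ and $\varphi:=(\mathsf G\delta)_t$. Then $\|\mu\|_2+\|\varphi\|_2\le ca$, and (8) gives $\mathbb E^wr^2\le ca^2$.

It suffices to test against $f\in C_c^\infty(\mathbb R)$ with $|f|\le1$. Write $\mathbb E^*$ and $\mathcal K^*$ for the objects associated with $w^*$. We have $\hat f^{w^*}=\tilde f(\hat\theta)$, where $\tilde f$ is the convolution of $f$ with the centered Gaussian of variance $1-\rho$. The first two derivatives of $\tilde f$ are bounded uniformly in $f$ and $t$.

By Lemma 2.3, $\mathbb E^w|\hat f^w-\tilde f(\hat\theta)|^2\le ca$. Therefore
$$\begin{aligned}
\langle f,\mathbb E_\cdot^wr\rangle=\mathbb E^w[\hat f^wr]&=\mathbb E^w[\tilde f(\hat\theta)\,r]+O(a^{3/2})\\
&=\mathbb E^w\big[\tilde f(\hat\theta)\big(G(\theta-\hat\theta)+\varphi\big)\big]+O(a^{3/2}).
\end{aligned}$$

The law of $(\theta,\hat\theta)$ under $w$ is the law of $(\theta,\hat\theta+\mu(\theta))$ under $w^*$. Expand in $\mu$, and use $\mathbb E^*[\tilde f(\hat\theta)(\theta-\hat\theta)]=0$. The last expectation becomes
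$$G\,\mathbb E^*\big[\mu\big((\theta-\hat\theta)\tilde f'(\hat\theta)-\tilde f(\hat\theta)\big)\big]+\mathbb E^*[\varphi\tilde f(\hat\theta)], \tag{S1}$$
with an error of at most
$$c\,\mathbb E^*\big[(1+|\theta-\hat\theta|)\min(|\mu|,\mu^2)+|\mu\varphi|\big].$$
Since $\min(|\mu|,\mu^2)\le|\mu|^{3/2}$, Hölder's inequality bounds this error by $ca^{3/2}$.

Expression (S1) is continuous and linear in $\mu,\varphi\in L^2(\gamma)$, so we may evaluate it on Hermite polynomials. Two conditionally independent draws from the posterior are jointly Gaussian, with unit variances and correlation $\rho$. Mehler's formula then gives $\mathcal K^*He_k=\rho^kHe_k$, that is,
$$\mathbb E^*[He_k(\theta)\tilde f(\hat\theta)]=\rho^k\langle f,He_k\rangle .$$
Gaussian integration by parts, conditionally on $\hat\theta$, gives
$$\mathbb E^*[He_k(\theta)(\theta-\hat\theta)\tilde f'(\hat\theta)]=(1-\rho)\langle f',\mathcal K^*He_k'\rangle=k(1-\rho)\rho^{k-1}\langle f,He_k\rangle .$$
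Adding the term $G\mu$ from (8) yields $\langle f,(\mathcal L\delta)_t\rangle$. ∎

### S3 Proof of Lemma 4.3

*Part 1.* Continuity follows from Lemma 2.3. Let $f$ be the indicator of a cell, and set
$$\chi(t):=\langle f,\Psi(w)_t\rangle=\mathbb E^w[\hat f_t^w\,g_t].$$
For $w$ in a bounded set, $\|g_t\|_2\le c$ and $\|g_{t+s}-g_t\|_2\le c\sqrt s$. The process $\hat f^w$ is a martingale. With the nondecreasing function $V(t):=\mathbb E^w(\hat f_t^w)^2\le1$, we obtain
$$|\chi(t+s)-\chi(t)|^2\le c\big(V(t+s)-V(t)+s\big).$$
Thus $\chi$ is bounded and $\int_0^{T-s}|\chi(t+s)-\chi(t)|^2dt\le cs$. There are finitely many cells, so the Kolmogorov–Riesz theorem gives precompactness.

*Part 2.* Hold $\mathcal K^w$ fixed at the given solution. The equation
$$\delta=s\,\Pi_j\big(\mathcal K^w(G\theta+\mathsf G\delta)-v\theta\big)$$
is then affine in $\delta$. By Minkowski's inequality, its linear part has norm at most $\kappa$ on $L^2((0,T);L^p(\gamma))$ for every $p\ge2$. Its unique solution in $\mathcal X$ therefore belongs to this space, with norm at most $c_p$. Since $\mathsf g$ is bounded, substituting once more gives the bound uniformly in $t$.

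*Part 3.* Write $\delta=\delta_j$ and $\hat g_t:=\mathbb E^w[g_t\mid\mathcal F_t]$. For a cell $I$, let $q_t(I)$ be the $\gamma$-average of $\mathbb E_\theta^w\hat g_t^2$ over $I$. For two cells $I,I'$, let $d:=\operatorname{diam}(I\cup I')$ and
$$U_t:=d^2+|\delta(I)-\delta(I')|_t^2 .$$
For $\theta\in I$ and $\theta'\in I'$, causality of $\mathsf H$ gives $|e_t(\theta)-e_t(\theta')|^2\le cU_t$. By Cauchy–Schwarz and the second formula in (5),
$$|\mathbb E_\theta^w\hat g_t-\mathbb E_{\theta'}^w\hat g_t|^2\le c\big(\mathbb E_\theta^w\hat g_t^2+\mathbb E_{\theta'}^w\hat g_t^2\big)U_t .$$
Average over $I\times I'$ and use $\delta=\Pi_j\mathcal N(\delta)$. This gives
$$\dot U_t\le c\big(1+q_t(I)+q_t(I')\big)U_t .$$

Fix $K\ge1$, and call a cell good if $\int_0^Tq_t(I)\,dt\le K$. For two good cells, Gronwall's lemma gives $|\delta(I)-\delta(I')|_T\le c_Kd$. By part 2, the other cells have total measure at most $c/K$.

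Let $i\le j$. On a cell of level $i$, the conditional variance of $\delta$ is half the mean of $|\delta(\theta)-\delta(\theta')|_T^2$ over two independent points of that cell. Use the preceding estimate when both points lie in good cells, and the $L^4$ bound of part 2 otherwise. We obtain
$$\|\delta_j-\Pi_i\delta_j\|^2\le c_K4^{-i}+cK^{-1/2}+c\,\gamma(|\theta|\ge i)^{1/2}.$$
The right side can be made arbitrarily small, uniformly in $j\ge i$, by choosing first $K$ and then $i$ large.

For fixed $i$, the sequence $\Pi_i\delta_j=\Pi_i\mathcal N(\delta_j)$ is precompact by part 1. Hence $(\delta_j)$ is precompact. Since $\mathcal N$ is continuous and $\Pi_j\to I$ strongly, every limit is a fixed point of $\mathcal N$. ∎

### S4 Proof of Lemma 4.4

We first bound a solution $\delta=\Pi_j\mathcal N(\delta)$ pointwise in terms of $a:=\|\delta\|$. Put $\ell:=\Lambda_T-1$ and $\sigma:=2\ell/(1+2\ell)$. Choose $\beta$ with
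$$\frac{\sigma^2}2+\ell(1-\sigma)^2=\frac\ell{1+2\ell}<\beta<\frac12 .$$
We claim that there is $c_0>0$ such that, almost everywhere,
$$|\delta_t(\theta)|\le c\,a\,e^{\beta\theta^2/2}\qquad\text{whenever } a^2e^{\beta\theta^2}\le c_0 . \tag{S2}$$

Fix such a $\theta$. The interval $J:=[\sigma\theta-1,\sigma\theta+1]$ has measure at least $c^{-1}e^{-\sigma^2\theta^2/2}$. By Chebyshev's inequality,
$$\gamma\{|\delta|_T>1\}\le a^2\le c_0e^{-\beta\theta^2}.$$
For small $c_0$, the set $J':=J\cap\{|\delta|_T\le1\}$ therefore has at least half the measure of $J$.

Suppose that $|\theta_1-\theta|\le1$ and $|\delta(\theta_1)|_t\le1$. For every $\theta'\in J'$,
$$|e_t(\theta_1)-e_t(\theta')|\le\sqrt\ell\,(1-\sigma)|\theta|+c .$$
Let $p_{\theta'}$ be the conditional density of the observation up to time $t$ under $w$, and let $\bar p$ be its unconditional density. Jensen's inequality gives
$$\frac1{\bar p}\le\frac1{\gamma(J')^2}\int_{J'}\frac{\gamma(d\theta')}{p_{\theta'}} .$$
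By the third formula in (5) and the choice of $\beta$,
$$\int\frac{p_{\theta_1}^2}{\bar p}\le\frac{\exp\big((\sqrt\ell(1-\sigma)|\theta|+c)^2\big)}{\gamma(J')}\le c\,e^{\beta\theta^2}.$$
Cauchy–Schwarz and (8) now give $|\mathbb E^w_{\theta_1}r_t|\le c\,a\,e^{\beta\theta^2/2}$. Hence
$$|\mathcal N(\delta)_t(\theta_1)|\le c\,|\delta(\theta_1)|_t+c\,a\,e^{\beta\theta^2/2}.$$

For finite $j$, average over the cell containing $\theta$, on which $\delta$ is constant; outside the cells, $\delta=0$. For $j=\infty$, take $\theta_1=\theta$. In both cases,
$$|\delta_t(\theta)|\le c\,|\delta(\theta)|_t+c\,a\,e^{\beta\theta^2/2}\qquad\text{as long as }|\delta(\theta)|_t\le1 .$$
Gronwall's lemma gives $|\delta(\theta)|_t\le c\,a\,e^{\beta\theta^2/2}\le c\sqrt{c_0}$ on that time interval. The constants do not depend on $c_0$. For small $c_0$, the continuous function $t\mapsto|\delta(\theta)|_t$ thus never reaches one. This proves (S2).

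The set $\mathcal B:=\{\theta:a^2e^{\beta\theta^2}>c_0\}$ has measure at most $ca^{1/\beta}$, and $1/\beta>2$. Hölder's inequality and part 2 of Lemma 4.3, with $p$ large, give $\|\delta\mathbf 1_{\mathcal B}\|=o(a)$.

Now set $d_n:=\delta_n/\|\delta_n\|$. Up to terms tending to zero in $\mathcal X$, both $d_n$ and $\mathcal Vd_n$ are dominated by $ce^{\beta\theta^2/2}$. This function is square integrable because $\beta<1/2$. By Lemma 4.1,
$$(I-\mathcal V)d_n-\Pi_{j_n}\mathcal Cd_n=\frac{\Pi_{j_n}\big(\mathcal N(\delta_n)-\mathcal L\delta_n\big)}{\|\delta_n\|}\longrightarrow0\quad\text{in }L^1(\gamma\otimes dt).$$
Since $\mathcal C$ is compact, $\mathcal Cd_n$ converges in $\mathcal X$ along a subsequence. Then $(I-\mathcal V)d_n$ converges to the same limit in $L^1$, and by domination also in $\mathcal X$. As $I-\mathcal V$ is invertible, $d_n$ converges in $\mathcal X$ to some $d$ with $(I-\mathcal V)d=\mathcal Cd$. That is, $d=\mathcal Ld$. ∎
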